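# A short proof of convergence and asymptotic normality for stochastic approximation with perturbation on the input

Claude

*Autonomous unpublished manuscript*

**Abstract**

Granitchine and Portnov stated a limit theorem for two projected algorithms which estimate the root or the minimum point of a regression function from one randomly perturbed measurement per step. We give one short proof for both algorithms. A single pathwise inequality, used twice, yields almost sure convergence and then reduces the error to a weighted sum of martingale differences. The printed statement needs corrections. We take the target inside a compact interval, assume in the minimization problem that there is no other stationary point, impose convergence of the conditional noise variances and the usual Lindeberg condition, and correct two misprints. Examples show why these changes are needed.

**Key words:** stochastic approximation, regression function, differentiation kernel, projection, asymptotic normality.

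## 1 Introduction

Robbins and Monro [1] showed how to locate the root of a regression function $M$ from noisy measurements of its values. Kiefer and Wolfowitz [2] used difference quotients to locate an extremum, and Fabian [3] accelerated their method for smooth $M$ by taking more measurements at each step. Polyak and Tsybakov [4] and Granichin [5] studied procedures which instead perturb the point of measurement at random.

Granitchine and Portnov [6] apply this idea to both problems. Put $r=0$ for the root and $r=1$ for the minimum point, so that the target $\theta$ solves $M^{(r)}(\theta)=0$. The measurements and estimates are

$$
Y_n=M(x_n+h_n\zeta_n)+v_n,\qquad
x_{n+1}=P_\Theta\Big\{x_n-\frac{a}{n h_n^{r}}K_r(\zeta_n)Y_n\Big\},\qquad
h_n=hn^{-1/(2p)}. \tag{1}
$$

Here $a,h>0$ are constants, $\zeta_n$ is the perturbation, $v_n$ is the noise, $K_r$ is a polynomial kernel, $p$ is the order of smoothness of $M$, and $P_\Theta$ is the projection onto $\Theta$. The main result of [6], Theorem 1, asserts that $x_n\to\theta$ almost surely and that the error is asymptotically normal. It is printed without proof. We prove both of its parts, with the corrections explained in Section 4. The adaptive algorithm of [6, Theorem 2] is not considered.

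The closest result known to us is due to Dippon [7]. He finds limit distributions for randomized gradient methods, including kernel methods, with two measurements per step and smoothness of order $p$ at the minimum point.

The usual route to such a theorem has three stages. One proves convergence, for example by the Robbins–Siegmund theorem [8]. One then shows that the projection eventually stops acting. Finally one applies a normality theorem for recursions, such as Fabian's [9]. The last stage is substantial. Renlund's version of Fabian's proof [10] uses Egorov's theorem to construct a modified process with uniformly convergent coefficients. Lelong's self-contained proof for truncated algorithms [11] first bounds the second moment of the normalized error on events where the path stays near $\theta$. Fort [12] also localizes, and assumes a twice differentiable mean field and noise moments of order above two. These three papers take convergence as already established.

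We replace the three stages by inequality (9) below and a telescoping sum. There is no separate convergence theorem, no localization or modification of the process, and no moment estimate for the normalized error. The projection is handled in one line. The only probabilistic limit theorems used are the convergence of $L^2$-bounded martingales and the martingale central limit theorem, both applied to explicit sums.

The ingredients have a history. Comparison with a linear recursion or a weighted sum of the noise appears in [9, 10, 12] and in the work of Kersting [13] and Ruppert [14]. Chandak [15] subtracts an averaged noise to obtain bounds for contractive algorithms. The factorization $M^{(r)}(x)=(x-\theta)q(x)$ is standard (see [10]). Bounding a remainder by an almost surely controlled factor times a factor controlled in mean is a device used in [12]. Lemma 2 is a variant of Chung's lemma [16]. What we add is the arrangement in which one comparison treats convergence, projection and linearization together.

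## 2 Differentiation kernel and its bias

Fix $r\in\{0,1\}$, an integer $l\ge r$ and a number $p$ with $r<p\le l+1$. This includes the values $p=l+\alpha$, $0<\alpha\le1$, used in [6].

Let $\zeta$ have density $\psi$ on $[-\gamma,\gamma]$, and let $\pi_0,\dots,\pi_l$ be the orthonormal polynomials for $\psi$, with $\deg\pi_m=m$. The kernel is

$$
K(u)=K_r(u)=\sum_{m=0}^{l}\pi_m^{(r)}(0)\,\pi_m(u).
$$

Expanding a polynomial $Q$ of degree at most $l$ in this basis gives

$$
E\{K(\zeta)Q(\zeta)\}=Q^{(r)}(0),\qquad\text{in particular}\qquad E K(\zeta)^2=K_r^{(r)}(0). \tag{2}
$$

For $c>0$ put $D_cg(x)=c^{-r}E\{K(\zeta)g(x+c\zeta)\}$. If $g$ is of class $C^r$ on $[x-\gamma c,x+\gamma c]$, then (2) and Taylor's formula of order $r$ give

$$
|D_cg(x)-g^{(r)}(x)|\le E|K(\zeta)\zeta^r|\cdot\max_{|t|\le\gamma c}|g^{(r)}(x+t)-g^{(r)}(x)|. \tag{3}
$$

Our condition on the regression function is the following.

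**(M)** $\Theta$ is a compact interval with $\theta$ in its interior. The Borel function $M$ is of class $C^l$ in a neighbourhood of $\Theta$, and

$$
M(\theta+t)=\sum_{m=0}^{l}\frac{M^{(m)}(\theta)}{m!}t^m+o(|t|^p),\qquad t\to0. \tag{4}
$$

The function $f=M^{(r)}$ has a derivative $f'(\theta)>0$, and $(x-\theta)f(x)>0$ for $x\in\Theta\setminus\{\theta\}$.

In the proofs we shift the origin so that $\theta=0$. Then $f(x)=xq(x)$, where $q(0)=f'(0)$ and $q$ is continuous in a neighbourhood of $\Theta$. Since $q$ is positive on $\Theta$, we have $\min_\Theta q>0$.

**Lemma 1.** *Under (M), as $c\to0$ and uniformly in $x\in\Theta$,*

$$
D_cM(x)=f(x)+o\big(|x-\theta|+c^{p-r}\big).
$$

*Proof.* Let $B_c=D_cM-f$, and suppose first that $l>r$. By (2) and (4), $B_c(0)=o(c^{p-r})$. By (3) with $g=M'$, the derivative $B_c'=D_cM'-f'$ tends to zero uniformly on $\Theta$. The mean value theorem gives the claim.

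If $l=r$, then $p<r+1$, since (4) with $p=r+1$ would force $f'(0)=0$. Hence $c=o(c^{p-r})$. Apply (3) with $g=M$ and note that, uniformly for $x\in\Theta$ and $|t|\le\gamma c$,

$$
f(x+t)-f(x)=x\,[q(x+t)-q(x)]+t\,q(x+t)=o(1)|x|+O(c).\qquad\blacksquare
$$

## 3 Convergence and normal limit

Let $\mathcal F_n=\sigma\{x_1;\ \zeta_k,v_k,\ k<n\}$ and $E_n=E\{\,\cdot\mid\mathcal F_n\}$. The conditions on the perturbation and the noise are the following.

**(N1)** Each $\zeta_n$ has density $\psi$ and is independent of $\mathcal F_n$. Moreover $E\{v_n\mid\mathcal F_n,\zeta_n\}=0$ and $\sup_nEv_n^2<\infty$.

**(N2)** If $x_n\to\theta$ almost surely, then $\sigma_n^2=E\{v_n^2\mid\mathcal F_n,\zeta_n\}$ tends in $L^1$ to a constant $\sigma^2(\theta)$, and

$$
E\{v_n^2\mathbf 1_{\{v_n^2\ge\varepsilon n\}}\}\to0\quad\text{for every }\varepsilon>0. \tag{5}
$$

Convergence of $\sigma_n^2$ in probability suffices in (N2) if these variances are uniformly bounded (by dominated convergence), or if $Ev_n^2\to\sigma^2(\theta)$ (by Scheffé's lemma).

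**Theorem 1.** *Let (M), (N1) and (N2) hold, and let $x_n$ be given by (1) with an arbitrary initial value $x_1$.*

*1) If $r=0$ and $M'(\theta)>\frac1{2a}$, then $x_n\to\theta$ almost surely and in mean square, and $n^{1/2}(x_n-\theta)$ is asymptotically normal with mean $0$ and variance*

$$
\frac{a^2\sigma^2(\theta)K_0(0)}{2aM'(\theta)-1}.
$$

*2) If $r=1$ and $M''(\theta)>\frac{p-1}{2pa}$, then $x_n\to\theta$ almost surely and in mean square, and $n^{\frac{p-1}{2p}}(x_n-\theta)$ is asymptotically normal with mean $0$ and variance*

$$
\frac{a^2\big(\sigma^2(\theta)+M(\theta)^2\big)K_1'(0)}{h^2\big(2aM''(\theta)-\frac{p-1}{p}\big)}.
$$

We need one fact about numerical sequences.

**Lemma 2.** *Let $u_n\ge0$, $w_n>0$, $0<b<\liminf b_n$ and $\sum n^{b-1}w_n=\infty$. If $u_{n+1}\le(1-b_n/n)u_n+o(w_n)/n$, then*

$$
u_{n+1}=o\Big(n^{-b}\sum_{k\le n}k^{b-1}w_k\Big).
$$

*Proof.* For large $n$ we have $1-b_n/n\le(1-1/n)^b$, so $n^bu_{n+1}-(n-1)^bu_n\le o(n^{b-1}w_n)$. Sum these inequalities and use the divergence of the series. $\blacksquare$

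We also use the martingale central limit theorem [17, Corollary 3.1] in the following form. *Let $X_{nk}$, $k\le n$, be square integrable and $\mathcal F_{k+1}$-measurable, with $E_kX_{nk}=0$. Suppose that $\sum_kE_kX_{nk}^2$ tends in probability to a constant $V\ge0$, and that $\sum_kE\{X_{nk}^2\mathbf 1_{\{X_{nk}^2>\varepsilon\}}\}\to0$ for every $\varepsilon>0$. Then $\sum_kX_{nk}$ converges in distribution to $N(0,V)$.*

*Proof of Theorem 1.* Take $\theta=0$ and put

$$
\beta=\frac{p-r}{2p},\qquad A=af'(0).
$$

In both parts the hypothesis on $a$ says that $A>\beta$. Also $\beta>0$ and $h_n^{p-r}=h^{p-r}n^{-\beta}$.

**Step 1. The weighted noise.** From some nonrandom index $n_0\ge2$ on, all points of measurement lie in a compact interval on which $M$ is of class $C^l$. Put $\eta_n=0$ for $n<n_0$, and

$$
\eta_n=K(\zeta_n)Y_n-E_n\{K(\zeta_n)Y_n\}\quad(n\ge n_0),\qquad
\xi_n=\frac{a\,\eta_n}{nh_n^r}=ah^{-r}n^{-\beta-1/2}\eta_n .
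$$

These are martingale differences, and $|\eta_n|\le C(1+|v_n|)$ for a constant $C$. Thus $E\xi_n^2=O(n^{-1-2\beta})$. By (N1), for $n\ge n_0$ the algorithm reads

$$
x_{n+1}=P_\Theta\Big\{x_n-\frac anD_{h_n}M(x_n)-\xi_n\Big\}. \tag{6}
$$

Define $z_1=0$ and

$$
z_{n+1}=-\sum_{k\le n}(k/n)^A\xi_k=(1-1/n)^Az_n-\xi_n. \tag{7}
$$

The series $\sum\xi_k$ converges almost surely, because its partial sums form an $L^2$-bounded martingale. Kronecker's lemma and the orthogonality of the $\xi_k$ give, respectively,

$$
z_n\to0\ \text{ a.s.},\qquad Ez_{n+1}^2=O\Big(n^{-2A}\sum_{k\le n}k^{2(A-\beta)-1}\Big)=O(n^{-2\beta}). \tag{8}
$$

**Step 2. One inequality, used twice.** Fix a path on which $z_n\to0$, and put $d_n=x_n-z_n$ and $A_n=aq(x_n)$. For large $n$ the point $z_{n+1}$ lies in $\Theta$, so projection onto $\Theta$ cannot increase the distance to it. On comparing (6) with (7), the noise cancels:

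$$
|d_{n+1}|\le\Big|x_n-\frac anD_{h_n}M(x_n)-(1-1/n)^Az_n\Big|.
$$

By Lemma 1, $aD_{h_n}M(x_n)=A_nx_n+o(|x_n|+n^{-\beta})$. Substitute $x_n=d_n+z_n$ and $(1-1/n)^A=1-A/n+o(1/n)$. Since $A_n$ is bounded, for large $n$ we obtain

$$
|d_{n+1}|\le\Big(1-\frac{A_n+o(1)}n\Big)|d_n|+\frac{|A_n-A|\,|z_n|+o(|z_n|+n^{-\beta})}{n}. \tag{9}
$$

The last numerator tends to zero. Lemma 2 with $w_n=1$ and $0<b<a\min_\Theta q$ therefore gives $d_n\to0$. Hence $x_n\to0$ almost surely, and also in mean square because $\Theta$ is bounded.

It follows that $A_n\to A$, so the same numerator is $o(w_n)$ for $w_n=|z_n|+n^{-\beta}$. Apply Lemma 2 again, with this $w_n$ and a fixed $b\in(\beta,A)$. It gives

$$
\frac{n^\beta|d_{n+1}|}{W_n}\to0\ \text{ a.s.},\qquad\text{where}\quad W_n=n^{\beta-b}\sum_{k\le n}k^{b-1}\big(|z_k|+k^{-\beta}\big).
$$

By (8), $EW_n=O(1)$, so $W_n$ is bounded in probability. Consequently

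$$
n^\beta(x_{n+1}-z_{n+1})\to0\quad\text{in probability}. \tag{10}
$$

Condition (N2) has not been used so far.

**Step 3. The limit of the weighted noise.** By (7),

$$
n^\beta z_{n+1}=-ah^{-r}\sum_{k\le n}\sqrt{t_{nk}}\;\eta_k,\qquad t_{nk}=\frac1k\Big(\frac kn\Big)^{2(A-\beta)}.
$$

We have $\sum_kt_{nk}\to1/(2A-2\beta)$, and $t_{nk}\to0$ for each fixed $k$. Thus $\sum_kt_{nk}y_k\to0$ whenever $y_k\to0$. We check the two conditions of the central limit theorem for $X_{nk}=\sqrt{t_{nk}}\,\eta_k$.

The variables $m_k=M(x_k+h_k\zeta_k)$, $k\ge n_0$, are uniformly bounded and tend to $M(0)$ almost surely. Also $M(0)EK(\zeta)=0$, since $M(0)=0$ when $r=0$ and $EK(\zeta)=0$ when $r=1$. By (N1), (N2) and (2),

$$
E_k\eta_k^2=E_k\{K(\zeta_k)^2(\sigma_k^2+m_k^2)\}-\big(E_k\{K(\zeta_k)m_k\}\big)^2
\ \longrightarrow\ S=\big(\sigma^2(0)+M(0)^2\big)K_r^{(r)}(0)
$$

in $L^1$. Hence $\sum_kE_kX_{nk}^2\to S/(2A-2\beta)$ in $L^1$.

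Since $t_{nk}\le1/k$,

$$
\sum_kE\{X_{nk}^2\mathbf 1_{\{X_{nk}^2>\varepsilon\}}\}\le\sum_kt_{nk}\,E\{\eta_k^2\mathbf 1_{\{\eta_k^2>\varepsilon k\}}\}.
$$

For large $k$, the inequality $\eta_k^2>\varepsilon k$ forces $|v_k|\ge1$ and hence $|\eta_k|\le2C|v_k|$. So the right side tends to zero by (5).

Thus $n^\beta z_{n+1}$ converges in distribution to $N\big(0,\,a^2h^{-2r}S/(2A-2\beta)\big)$. By (10), so does $n^\beta x_n$. Setting $r=0$ and $r=1$ gives the two variances. $\blacksquare$

## 4 Conditions of the theorem

Theorem 1 covers every order of smoothness, kernel and gain allowed in [6], and needs no noise moments above the second. It does not use the Hölder condition on $M^{(l)}$ or the growth conditions [6, (11), (16)], and it uses the expansion [6, (9)] only at $\theta$.

Three conventions are implicit in [6]. The variable is scalar, as it is in all the formulas there. Smoothness on $\Theta$ means smoothness in a neighbourhood, since points of measurement can leave $\Theta$. Finally, $\zeta_n$ is independent of the joint past, and the conditional mean of $Y_n$ is taken given $\zeta_n$ as well, since its stated value depends on $\zeta_n$. The remaining differences are corrections.

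**Two misprints.** The recursion [6, (17)] has $h_n$ where the statistic defined in the introduction of [6] has $h_n^{-1}$. With the printed factor and bounded noise, the total length of the path is $O(h)$, so convergence to $\theta$ fails for small $h$ and fixed $x_1\in\Theta\setminus\{\theta\}$. The variance [6, (18)] has $M(\theta)$ in place of $M(\theta)^2$, and as printed it can be negative.

**The set $\Theta$.** An arbitrary compact set is not admissible. Take $r=l=0$, $p=1/2$, $M=\tanh$, $a=1$, $v_n=0$ and $\Theta=[-1,1]\cup\{10\}$. An estimate started at $10$ stays there.

If $\theta$ is an endpoint of an interval, the error has one sign and cannot have a nondegenerate centred normal limit. Almost sure convergence does survive in this case. Let $\Theta=[0,L]$ and $\theta=0$, and keep the other assumptions. Then $af(x)\ge\kappa x$ on $\Theta$ for some $\kappa>0$, and (3) and (6)–(8) give

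$$
d_{n+1}\le\max\{-z_{n+1},\ (1-\kappa/n)d_n+o(1/n)\}.
$$

For each $\varepsilon>0$, Lemma 2 applies to $u_n=(d_n-\varepsilon)^+$ with $w_n=1$. Hence $\limsup x_n\le\varepsilon$, and so $x_n\to0$.

**The sign condition.** For $r=0$ it is assumed in [6, (12)]. For $r=1$ only uniqueness of the minimum is assumed there. This is not enough, even if $M$ is strictly monotone on each side of $\theta$.

Take such an $M$, smooth and with Lipschitz derivative, with $\theta=-1$, $M''(-1)=1$ and $M(x)=x^3$ on $[0,1]$. Let $l=1$, $p=3/2$, and let $\zeta$ be uniform on $[-1,1]$, so that $K_1(u)=3u$. Put $a=1$, $v_n=0$, $x_1=h=1/144$ and $\Theta=[-2,h]$. If $h_n\le x_n\le h$, then $0\le x_n+h_n\zeta_n\le2x_n$, and the point to be projected is at least

$$
x_n-\frac{24x_n^3}{nh_n}\ \ge\ h_n\Big(1-\frac{24h_n}{n}\Big)\ \ge\ h_n\Big(1-\frac1{6n}\Big)\ \ge\ h_{n+1}.
$$

The first inequality holds because $x-24x^3/(nh_n)$ increases on $[0,h]$. By induction $x_n>0$ for all $n$, so $x_n$ does not tend to $\theta$.

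**The noise.** In [6] the variance condition is written without conditioning, and (5) has $n^\lambda$, for some $\lambda>0$, in place of $n$. Any $\lambda\le1$ implies (5). Neither $\lambda>1$ nor convergence of the unconditional variances alone is sufficient.

To see this, take $r=l=0$, $p=1/2$, $M(x)=x$, $a=1$, $\Theta=[-1,1]$ and a symmetric $\psi$, with noise independent of the perturbations. Then $\eta_k=v_k+h_k\zeta_k$ for $k\ge n_0$, and (10) gives

$$
\sqrt n\,x_{n+1}+n^{-1/2}\sum_{k\le n}v_k\to0\quad\text{in probability}.
$$

Given $\lambda>1$, choose $s\in(1,\lambda)$. Let the $v_n$ be independent, equal to $\pm n^{s/2}$ with probability $n^{-s}/2$ each, and zero otherwise. They have variance $1$ and satisfy the printed condition. By the Borel–Cantelli lemma they eventually vanish, so the limit is $0$ rather than $N(0,1)$.

Next let $v_n=Ue_n$, where the $e_n$ are independent symmetric signs and $U$, independent of them, equals $0$ or $\sqrt2$ with equal probabilities. The noise is bounded and $Ev_n^2=1$. The limit law has an atom of mass $1/2$ at zero, so it is not normal.
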